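\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bE{\mathbf{E}} \def\bL{\mathbf{L}}
\def\bM{\mathbf{M}} \def\bO{\mathbf{O}} \def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}} \def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}} \def\bzero{\mathbf{0}}
\def\bTh{\mathbf{\Theta}} \def\bPsi{\mathbf{\Psi}}
\def\cN{\mathcal{N}} \def\cJ{\mathcal{J}} \def\cP{\mathcal{P}} \def\cS{\mathcal{S}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimality of In-network Sparsity-regularized Rank Minimization:
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents that observe a low-rank matrix plus a compressed sparse matrix can
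estimate both with a non-convex algorithm of Mardani, Mateos, and Giannakis. Its main
guarantee is that convergent local estimates agree in the limit, and solve the
centralized convex problem whenever the residual passes a spectral-norm test. This paper
gives a short, self-contained proof. The update equations are summed over the agents and
averaged over time, and a square is then completed. No auxiliary optimization problem,
Karush-Kuhn-Tucker theorem, or subdifferential is needed. The argument covers every step
size and penalty coefficient. It also dispenses with convergence of the multipliers,
which the original proof uses, but which is shown not to follow from the stated
hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $\bY\in\mathbb{R}^{L\times T}$ is a noisy version of $\bX+\bR\bA$, where
$\bX$ has low rank, $\bA\in\mathbb{R}^{F\times T}$ is sparse, and
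$\bR\in\mathbb{R}^{L\times F}$ is known. Only the entries indexed by a set $\Omega$ are
observed, and $\cP_\Omega$ denotes the operator that zeroes all the others. For weights
$\lambda_*,\lambda_1\geq 0$, the two components are estimated through the convex program
\[
\text{(P1)}\qquad \min_{\bX,\bA}\; f(\bX,\bA):=
\tfrac12\|\cP_\Omega(\bY-\bX-\bR\bA)\|_F^2+\lambda_*\|\bX\|_*+\lambda_1\|\bA\|_1 .
\]
To solve (P1) over a network, Mardani, Mateos, and Giannakis~\cite{MMG} write
$\bX=\bL\bQ'$ and apply the alternating-direction method of multipliers (AD-MoM). Their
main result~\cite[Prop.~2]{MMG} states that if the local estimates of $\bL$, $\bQ$, and
$\bA$ converge, then the agents reach consensus, and the limit solves (P1) provided its
residual has spectral norm at most $\lambda_*$.

The proof in~\cite{MMG} has two halves. One shows that stationary points of the factored
cost that pass the spectral test are optimal. In the tradition of~\cite{BM,RFP}, it lifts
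(P1) to a semidefinite program, builds a four-block dual variable, and checks
complementary slackness and a Schur complement. Shorter routes through the subdifferential
of the nuclear norm are now available; see \cite[Prop.~2 and Cor.~1]{HV} and
\cite[Sec.~3]{LZT}.

The other half shows that the limit is stationary. It takes limits in all the recursions,
rewrites the $\ell_1$-norm with inequality constraints, constructs two further multiplier
matrices, and verifies the Karush-Kuhn-Tucker (KKT) conditions of the resulting problem.
Later accounts such as~\cite{GLMSZ} quote the result from~\cite{MMG}, and no other proof
of this half is known to the author. The argument treats the multipliers and an auxiliary
primal variable as convergent, although the statement does not assume this. Related
guarantees for non-convex AD-MoM do impose conditions on the multipliers: boundedness with
square-summable increments in~\cite[Thm.~2.1]{XYWZ}, and convergence
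in~\cite[Sec.~IV]{MWRF}.

This paper replaces those limits with \emph{time averages}. The thresholding step
contains a contraction, which keeps all iterates bounded (Section~\ref{ssec:bounded}).
The increments of a bounded sequence average to zero, and this one fact delivers both
consensus and stationarity (Section~\ref{ssec:main}). These two steps are the contribution.
Optimality then follows by completing a square (Section~\ref{ssec:square}), which is the
known certificate of~\cite{HV,LZT} written as a weak-duality identity. Two devices are
retained from~\cite{MMG}: the consensus multipliers sum to zero, and the part removed by
thresholding certifies the sparse component. Averaging itself is standard in the analysis
of convex AD-MoM, e.g.,~\cite{MO}, and a related telescoping argument is applied to a
penalty method in~\cite[Prop.~1]{MWRF}. Section~\ref{sec:appl} lists special cases,
Section~\ref{sec:concl} summarizes, and the Appendix proves the two propositions.

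\noindent{\it Notation}: A prime denotes transposition, and
$\langle\bE,\bX\rangle:=\tr(\bE'\bX)$. The spectral, nuclear, and Frobenius norms are
$\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$
are entrywise norms. Soft thresholding $\cS_\tau$ maps each entry $z$ to
$\mathrm{sign}(z)\max\{|z|-\tau,0\}$. The symbols $O(1)$ and $o(1)$ stand for sequences in
$k$ that are bounded and that tend to zero, respectively.

\section{Preliminaries and Problem Statement}\label{sec:model}

The agents $n\in\cN:=\{1,\ldots,N\}$ are the nodes of an undirected graph, and $\cJ_n$ is
the set of neighbors of $n$. The only requirement on the topology is:
\begin{description}
\item[{\bf (a1)}] \emph{The graph has a single connected component.}
\end{description}
Agent $n$ holds the row blocks $\cP_{\Omega_n}(\bY_n)$ and $\bR_n$ of $\cP_\Omega(\bY)$ and
$\bR$. It maintains the matching row block $\bL_n$ of $\bL\in\mathbb{R}^{L\times\rho}$, a
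copy $\bQ_n$ of $\bQ\in\mathbb{R}^{T\times\rho}$, two copies $\bA_n,\bB_n$ of $\bA$, and
multipliers $\bM_n,\bO_n,\bP_n$. Write
\[
r_n(\bL,\bQ,\bB):=\tfrac12\|\cP_{\Omega_n}(\bY_n-\bL\bQ'-\bR_n\bB)\|_F^2,
\qquad \Delta_n\bZ:=\sum_{m\in\cJ_n}(\bZ_n-\bZ_m).
\]
Fix any $\rho\geq1$, penalty coefficient $c>0$, and step size $\mu>0$. Algorithm~1
of~\cite{MMG} starts from arbitrary $\bL_n[1],\bQ_n[1]$, with $\bA_n[1]$, $\bB_n[1]$,
$\bM_n[0]$, $\bO_n[0]$, $\bP_n[0]$ all zero. For $k=1,2,\ldots$, every agent computes
\begin{align*}
\textbf{[S1]}\quad
&\bM_n[k]=\bM_n[k-1]+\mu(\bB_n[k]-\bA_n[k]),\\
&\bO_n[k]=\bO_n[k-1]+\mu\Delta_n\bQ[k],\qquad
 \bP_n[k]=\bP_n[k-1]+\mu\Delta_n\bA[k];\\[1mm]
\textbf{[S2]}\quad
&\bQ_n[k+1]=\arg\min_{\bQ}\Big\{r_n(\bL_n[k],\bQ,\bB_n[k])
 +\tfrac{\lambda_*}{2N}\|\bQ\|_F^2+\langle\bO_n[k],\bQ\rangle\\
&\hspace{45mm}+c\sum_{m\in\cJ_n}\big\|\bQ-\tfrac12(\bQ_n[k]+\bQ_m[k])\big\|_F^2\Big\},\\
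&\bTh_n[k]=\bM_n[k]+c\bB_n[k]-\bP_n[k]+c\sum_{m\in\cJ_n}(\bA_n[k]+\bA_m[k]),\\
&\bA_n[k+1]=[c(1+2|\cJ_n|)]^{-1}\cS_{\lambda_1/N}(\bTh_n[k]);\\[1mm]
\textbf{[S3]}\quad
&\bL_n[k+1]=\arg\min_{\bL}\big\{r_n(\bL,\bQ_n[k+1],\bB_n[k])
 +\tfrac{\lambda_*}{2}\|\bL\|_F^2\big\};\\[1mm]
\textbf{[S4]}\quad
&\bB_n[k+1]=\arg\min_{\bB}\big\{r_n(\bL_n[k+1],\bQ_n[k+1],\bB)
 +\langle\bM_n[k],\bB\rangle+\tfrac c2\|\bB-\bA_n[k+1]\|_F^2\big\}.
\end{align*}
If a minimizer is not unique, any one may be chosen. Since each edge contributes opposite
terms at its two ends, $\sum_n\Delta_n\bZ=\bzero$ for every family $\{\bZ_n\}$. Hence [S1]
gives
\begin{equation}\label{eq:cancel}
\sum_n\bO_n[k]=\bzero,\qquad \sum_n\bP_n[k]=\bzero\qquad\text{for all }k.
\end{equation}
The task is to identify the limit of $\{\bQ_n[k],\bL_n[k],\bA_n[k]\}$ when it exists,
assuming nothing about the remaining iterates.

Two standard inequalities will be used:
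\begin{equation}\label{eq:nuc}
\langle\bE,\bX\rangle\leq\|\bE\|\,\|\bX\|_*,\qquad
\|\bL\bQ'\|_*\leq\tfrac12\big(\|\bL\|_F^2+\|\bQ\|_F^2\big).
\end{equation}
Both follow from a compact singular value decomposition $\bX=\bU\mathbf{\Sigma}\bV'$.
Indeed, $\langle\bE,\bX\rangle=\sum_i\sigma_i\mathbf{u}_i'\bE\mathbf{v}_i$, and
$\|\bX\|_*=\langle\bU'\bL,\bV'\bQ\rangle$ when $\bX=\bL\bQ'$.

\section{Optimality of the In-Network Iterations}\label{sec:opt}

\subsection{A certificate by completing the square}\label{ssec:square}

The first result is \cite[Prop.~1]{MMG}, with the stationarity conditions spelled out. It
is proved from scratch in Appendix~A.

\begin{proposition}\label{prop:cert}
Given $\{\bar\bL,\bar\bQ,\bar\bA\}$, set
$\bar\bE:=\cP_\Omega(\bY-\bar\bL\bar\bQ'-\bR\bar\bA)$, and suppose that
\begin{align}
\bar\bE\bar\bQ&=\lambda_*\bar\bL, & \bar\bE'\bar\bL&=\lambda_*\bar\bQ,\label{eq:statLQ}\\
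\|\bR'\bar\bE\|_\infty&\leq\lambda_1, &
\langle\bR'\bar\bE,\bar\bA\rangle&=\lambda_1\|\bar\bA\|_1.\label{eq:statA}
\end{align}
If $\|\bar\bE\|\leq\lambda_*$, then $\{\bar\bL\bar\bQ',\bar\bA\}$ is a global minimizer of
(P1).
\end{proposition}

\subsection{A contraction in the thresholding step}\label{ssec:bounded}

Let $\bPsi_n[k]:=\bTh_n[k]-c(1+2|\cJ_n|)\bA_n[k+1]$ be the part of $\bTh_n[k]$ that
thresholding removes. Its entries lie in $[-\lambda_1/N,\lambda_1/N]$. Wherever
$\bA_n[k+1]$ is nonzero, they equal the endpoint of the same sign. Thus
\begin{equation}\label{eq:clip}
\|\bPsi_n[k]\|_\infty\leq\tfrac{\lambda_1}{N},\qquad
\langle\bPsi_n[k],\bA_n[k+1]\rangle=\tfrac{\lambda_1}{N}\|\bA_n[k+1]\|_1 .
\end{equation}

\begin{lemma}\label{lem:bounded}
If the sequences $\bA_n[k]$, $n\in\cN$, are bounded, then so are the sequences $\bB_n[k]$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:clip}, $\bTh_n[k]$ is bounded. By [S1],
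\[
\bTh_n[k]-\bTh_n[k-1]=(c+\mu)\bB_n[k]-c\bB_n[k-1]+O(1),
\]
since the remaining terms are a fixed linear combination of the $\bA_m[k]$ and
$\bA_m[k-1]$. Hence $\bB_n[k]=\frac{c}{c+\mu}\bB_n[k-1]+O(1)$, and $\frac{c}{c+\mu}<1$.
\end{IEEEproof}

\subsection{Consensus and global optimality}\label{ssec:main}

Lemma~\ref{lem:bounded} makes it possible to average [S1]--[S4] over time. This is done in
Appendix~B, and yields the main result~\cite[Prop.~2]{MMG}.

\begin{proposition}\label{prop:main}
Assume (a1), and let the iterates $\{\bQ_n[k],\bL_n[k],\bA_n[k]\}$ of [S1]--[S4] tend to
$\{\bar\bQ_n,\bar\bL_n,\bar\bA_n\}$ for every $n\in\cN$. Stack the blocks $\bar\bL_n$ into
$\bar\bL$. Then:
\begin{itemize}
\item[i)] $\bar\bQ_1=\cdots=\bar\bQ_N=:\bar\bQ$ and
$\bar\bA_1=\cdots=\bar\bA_N=:\bar\bA$; and
\item[ii)] if $\|\cP_\Omega(\bY-\bar\bL\bar\bQ'-\bR\bar\bA)\|\leq\lambda_*$, then
$\{\bar\bL\bar\bQ',\bar\bA\}$ is a global minimizer of (P1).
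\end{itemize}
\end{proposition}

\begin{remark}[The other iterates need not converge]\label{rem:example}
Take two neighboring agents with observed scalar data $\bY_n=\bR_n=1$. Let $\rho=c=1$,
$\mu=4$, $\lambda_*=2$, $\lambda_1=5$, and $\bL_n[1]=\bQ_n[1]=0$. Then $\bL_n,\bQ_n,\bO_n$
stay at zero, and so does $\bP_n$ by symmetry. As long as $\bA_n$ is zero, [S4] and [S1]
read $\bB_n[k+1]=(1-\bM_n[k])/2$ and $\bM_n[k+1]=\bM_n[k]+4\bB_n[k+1]$. The pair
$(\bB_n[k],\bM_n[k])$ therefore runs through
\[
(0,0),\ (\tfrac12,2),\ (-\tfrac12,0),\ (\tfrac12,2),\ (-\tfrac12,0),\ \ldots
\]
Here $|\bTh_n[k]|\leq 5/2=\lambda_1/N$, so $\bA_n$ does remain zero. The limiting residual
has norm $\sqrt2\leq\lambda_*$. All hypotheses of Proposition~\ref{prop:main} hold, yet
neither $\bB_n[k]$ nor $\bM_n[k]$ has a limit. Taking limits in every recursion thus cannot
prove the statement in its full generality.
\end{remark}

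\section{Applications}\label{sec:appl}

The traffic anomaly algorithm~\cite[Alg.~2]{MMG} is the instance of [S1]--[S4] in which all
entries are observed. The matrix completion algorithm~\cite[Alg.~4]{MMG} is the instance
$\bR=\bzero$, $\lambda_1=0$. Proposition~\ref{prop:main} applies to both as it stands.

Structured sparsity requires no further argument. Replace $\|\cdot\|_1$ by any norm, such
as a group Lasso penalty, $\|\cdot\|_\infty$ by its dual, and $\cS_\tau$ by the proximal
operator of $\tau$ times that norm. Then \eqref{eq:clip} is the optimality condition of the
proximal step, and the proofs are unchanged.

\section{Concluding Summary}\label{sec:concl}

The guarantee of~\cite{MMG} follows from a contraction, a time average, and a completed
square. It holds for all $c,\mu>0$, and needs convergence only of the three estimates that
the agents return. As in~\cite{MMG}, that convergence is a hypothesis and is not
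established here.

\section*{Appendix}

\noindent\emph{\textbf{A. Proof of Proposition~\ref{prop:cert}.}}
Put $d:=\langle\bar\bE,\bY\rangle-\frac12\|\bar\bE\|_F^2$. Since
$\cP_\Omega(\bar\bE)=\bar\bE$, expanding the square shows that, for all $\{\bX,\bA\}$,
\begin{align*}
f(\bX,\bA)-d={}&\tfrac12\|\cP_\Omega(\bY-\bX-\bR\bA)-\bar\bE\|_F^2\\
&+\big(\lambda_*\|\bX\|_*-\langle\bar\bE,\bX\rangle\big)
+\big(\lambda_1\|\bA\|_1-\langle\bR'\bar\bE,\bA\rangle\big).
\end{align*}
All three terms are nonnegative, by \eqref{eq:nuc} and the bounds
$\|\bar\bE\|\leq\lambda_*$ and $\|\bR'\bar\bE\|_\infty\leq\lambda_1$. At
$\{\bar\bL\bar\bQ',\bar\bA\}$, the first vanishes by the definition of $\bar\bE$, and the
third by \eqref{eq:statA}. The second vanishes as well, because \eqref{eq:statLQ} and
\eqref{eq:nuc} give
\[
\langle\bar\bE,\bar\bL\bar\bQ'\rangle
=\tfrac12\langle\bar\bE\bar\bQ,\bar\bL\rangle+\tfrac12\langle\bar\bE'\bar\bL,\bar\bQ\rangle
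=\tfrac{\lambda_*}{2}\big(\|\bar\bL\|_F^2+\|\bar\bQ\|_F^2\big)
\geq\lambda_*\|\bar\bL\bar\bQ'\|_* .
\]
Hence $f(\bX,\bA)\geq d=f(\bar\bL\bar\bQ',\bar\bA)$.\hfill$\blacksquare$

\medskip
\noindent\emph{\textbf{B. Proof of Proposition~\ref{prop:main}.}}
By Lemma~\ref{lem:bounded}, $\bB_n[k]$ is bounded, and therefore so is
\[
\bE_n[k]:=\cP_{\Omega_n}(\bY_n-\bar\bL_n\bar\bQ_n'-\bR_n\bB_n[k]).
\]
Set to zero the gradients of the three quadratic costs in [S2]--[S4], and write out the
definition of $\bPsi_n[k]$. Because $\bB_n[k]$ is bounded, replacing each convergent
iterate by its limit causes only an $o(1)$ error, and so
\begin{align}
\bE_n[k]'\bar\bL_n&=\tfrac{\lambda_*}{N}\bar\bQ_n+\bO_n[k]+c\Delta_n\bar\bQ+o(1),
\label{eq:Q}\\
\bE_n[k]\bar\bQ_n&=\lambda_*\bar\bL_n+o(1),\label{eq:L}\\
\bR_n'\bE_n[k+1]&=\bM_n[k]+c(\bB_n[k+1]-\bar\bA_n)+o(1),\label{eq:B}\\
\bPsi_n[k]&=\bM_n[k]+c(\bB_n[k]-\bar\bA_n)-\bP_n[k]-c\Delta_n\bar\bA+o(1).\label{eq:A}
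\end{align}
Equations \eqref{eq:Q}, \eqref{eq:B}, and \eqref{eq:A} with \eqref{eq:clip} show in turn
that $\bO_n[k]$, $\bM_n[k]$, and $\bP_n[k]$ are bounded.

Write $\avg\bZ:=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\bZ[k]$ whenever this limit exists. The
operation is linear, and returns the limit of a convergent sequence. The increments of a
bounded sequence telescope, so their average is zero. In particular, shifting $k$ does not
change the average of a bounded sequence. Averaging the three increments in [S1] gives
\begin{equation}\label{eq:avg}
\avg\bB_n=\bar\bA_n,\qquad \Delta_n\bar\bQ=\bzero,\qquad \Delta_n\bar\bA=\bzero,
\qquad n\in\cN.
\end{equation}
Fix an entry, and choose an agent $n$ at which that entry of $\bar\bQ_n$ is largest. Since
$\Delta_n\bar\bQ=\bzero$, all its neighbors have the same value, and by (a1) so do all
agents. The same reasoning applies to $\bar\bA_n$, which proves i).

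For ii), let $\bar\bE$ be as in Proposition~\ref{prop:cert}, with row blocks $\bar\bE_n$.
As $\bE_n[k]$ is affine in $\bB_n[k]$, \eqref{eq:avg} and i) give $\avg\bE_n=\bar\bE_n$.
Averaging \eqref{eq:L} and \eqref{eq:B} then yields $\bar\bE\bar\bQ=\lambda_*\bar\bL$ and
$\avg\bM_n=\bR_n'\bar\bE_n$. Next, sum \eqref{eq:Q} and \eqref{eq:A} over $n$, which
removes $\bO_n$ and $\bP_n$ by \eqref{eq:cancel}, and average. With
$\bPsi[k]:=\sum_n\bPsi_n[k]$, the result is
\[
\bar\bE'\bar\bL=\lambda_*\bar\bQ,\qquad \avg\bPsi=\sum_n\avg\bM_n=\bR'\bar\bE .
\]
Finally, \eqref{eq:clip} and $\bA_n[k]\to\bar\bA$ imply $\|\bPsi[k]\|_\infty\leq\lambda_1$
and $\langle\bPsi[k],\bar\bA\rangle\to\lambda_1\|\bar\bA\|_1$. Averaging these two
relations gives \eqref{eq:statA}. Thus \eqref{eq:statLQ} and \eqref{eq:statA} hold, and
Proposition~\ref{prop:cert} proves ii).\hfill$\blacksquare$

\begin{thebibliography}{9}

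\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro, ``A nonlinear programming algorithm for solving
semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol.~95,
pp.~329--357, 2003.

\bibitem{GLMSZ}
G.~B. Giannakis, Q.~Ling, G.~Mateos, I.~D. Schizas, and H.~Zhu, ``Decentralized learning
for wireless communications and networking,'' arXiv:1503.08855, 2015.

\bibitem{HV}
B.~D. Haeffele and R.~Vidal, ``Structured low-rank matrix factorization: Global
optimality, algorithms, and applications,'' arXiv:1708.07850, 2017.

\bibitem{LZT}
Q.~Li, Z.~Zhu, and G.~Tang, ``Geometry of factored nuclear norm regularization,''
arXiv:1704.01265, 2017.

\bibitem{MWRF}
S.~Magn\'usson, P.~C. Weeraddana, M.~G. Rabbat, and C.~Fischione, ``On the convergence of
alternating direction Lagrangian methods for nonconvex structured optimization problems,''
arXiv:1409.8033, 2014.

\bibitem{MO}
A.~Makhdoumi and A.~Ozdaglar, ``Convergence rate of distributed ADMM over networks,''
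arXiv:1601.00194, 2016.

\bibitem{MMG}
M.~Mardani, G.~Mateos, and G.~B. Giannakis, ``In-network sparsity-regularized rank
minimization: Algorithms and applications,'' arXiv:1203.1570, 2012. Numbering and comments
refer to this preprint. A journal version appeared as ``Decentralized sparsity-regularized
rank minimization: Algorithms and applications,'' \emph{IEEE Trans. Signal Process.},
vol.~61, no.~21, 2013.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix
equations via nuclear norm minimization,'' \emph{SIAM Rev.}, vol.~52, no.~3, pp.~471--501,
2010.

\bibitem{XYWZ}
Y.~Xu, W.~Yin, Z.~Wen, and Y.~Zhang, ``An alternating direction algorithm for matrix
completion with nonnegative factors,'' arXiv:1103.1168, 2011.

\end{thebibliography}

\end{document}
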